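\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ox}{\bar{x}}
\newcommand{\ph}{\varphi}
\newcommand{\lm}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\ulim}{\lim\nolimits_{\mathcal U}}
\DeclareMathOperator{\cone}{cone}
\numberwithin{equation}{section}

\begin{document}
\title{\bf Spurious Minimizers of Moreau Envelopes\\ along Subspaces of Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
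\noindent{\bf Abstract.} This paper studies points at which the Moreau envelope of a lower semicontinuous function has a local minimum along every subspace of dimension at most $m$. In infinite dimensions such a point may be a strict global maximizer of the function itself, and we ask for the least $m$ that excludes spurious minimizers. For separable Banach spaces, this number is characterized through chains of critical cones generated by the norm. It equals $1$ for uniformly G\^ateaux smooth norms, $2$ for $c_0$, $3$ for $c$, and $\infty$ for $\ell_1$, and we calculate it for every space $C_0(L)$. On every infinite-dimensional separable Banach space, each of the values $1,2,\ldots,\infty$ is attained after an arbitrarily small change of the norm.

\medskip\noindent{\bf Keywords.} Moreau envelopes, proximal mappings, minimizers along subspaces, distance functions, critical cones, geometry of Banach spaces.
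\end{quote}

\section{Introduction}

Since the work of Moreau \cite{Moreau}, infimal convolution with a squared norm has been a standard way to regularize a nonsmooth function. The resulting Moreau envelopes are now used well beyond convex analysis; see \cite{RW} for the finite-dimensional theory and \cite{JTZ} for Banach spaces.

Replacing an objective $\ph$ by its envelope $e_\lm\ph$ is justified only if this creates no new solutions. For {\em local minimizers}, the issue was addressed by Khanh, Khoa, Mordukhovich and Phat \cite{KKMP}. One part of their Theorem~3.5 says that a local minimizer $\ox$ of $e_\lm\ph$ on a Banach space is a local minimizer of $\ph$, provided that the infimum defining $e_\lm\ph(\ox)$ is attained. A finite-dimensional version is applied to second-order optimality conditions in \cite{KKMP2}, and Guan and So \cite{GS} obtain a counterpart for second-order stationary points of weakly convex functions on $\R^n$.

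The proof in \cite{KKMP} uses the minimality of the envelope on just {\em one line}, which joins $\ox$ to a proximal point. Under attainment, therefore, a point that locally minimizes $e_\lm\ph$ along every line does the same for $\ph$. Without attainment there is no distinguished line, and the conclusion can fail. For example, let $C\subset\ell_1$ consist of the unit basis vectors, the $n$th one multiplied by $1+1/n$. The Moreau envelopes of the indicator function of $C$ have a local minimum at the origin along every finite-dimensional subspace, although $0\notin C$. Local line searches and subspace searches examine precisely such restrictions. This leads to the following question:
\begin{quote}
{\em Along subspaces of what dimension must the local minimality of a Moreau envelope be tested in order to exclude spurious minimizers?}
\end{quote}

We have not found this question in the literature. Apart from \cite{KKMP}, the closest results concern derivatives of distance functions. Fr\'echet subgradients at points outside the set have norm one \cite{BF}, but a Fr\'echet subgradient involves a uniformity over directions that is absent here. G\^ateaux and Dini derivatives are studied in \cite{Fitz,WY,Zajicek}. They do not decide our question even in Hilbert spaces; see Remark~\ref{rem:gateaux}.

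Our {\em main aim} is to answer the question in all separable Banach spaces. We associate with each sequence of unit vectors an increasing chain of {\em critical cones} and prove that the required dimension is exactly the supremum of the lengths of these chains. Lines suffice when the norm is uniformly G\^ateaux smooth, with no attainment assumption. Planes are necessary and sufficient in $c_0$. In $C(K)$ the answer is $2k+1$ when the $k$th derived set of the compact space $K$ is the last nonempty one. The answer depends sharply on the norm: the two usual norms of the Sobolev space $H^1_0(0,1)$ give $1$ and $\infty$, and every value occurs arbitrarily close to any given norm of an infinite-dimensional separable Banach space.

Section~\ref{sec:prelim} contains the definitions and a fact about smooth norms. Section~\ref{sec:rel} reduces the question to an approximation property of unit vectors, and Section~\ref{sec:main} establishes the main characterization. Classical spaces are treated in Section~\ref{sec:classical} and renormings in Section~\ref{sec:renorm}. We end in Section~\ref{sec:open} with some unsolved problems.

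\section{Preliminaries}\label{sec:prelim}

Throughout the paper, $X\ne\{0\}$ is a real Banach space with unit sphere $S_X$, open balls $B_r(x)$, and closed balls $\mathbb B_r(x)$. We write $\N:=\{1,2,\ldots\}$, $d(x;C):=\inf_{y\in C}\|x-y\|$, and $\cone C:=\{tx\mid t\ge0,\ x\in C\}$. The one-sided directional derivative of a convex function $f$ is $f'(x;h)$. For a proper lower semicontinuous (l.s.c.) function $\ph\colon X\to(-\infty,\infty]$ and $\lm>0$, the {\em Moreau envelope} is
\[
e_\lm\ph(x):=\inf_{y\in X}\Big\{\ph(y)+\frac1{2\lm}\|y-x\|^2\Big\},
\]
and the {\em proximal set} $P_\lm\ph(x)$ consists of the points $y$ attaining this infimum.

\begin{Definition} Let $m\in\N$.

{\bf(i)} A point $\ox$ is an {\em $m$-minimizer} of an extended-real-valued function $f$ if $f(\ox)$ is finite and for each linear subspace $E\subset X$ with $\dim E\le m$ there is $\delta>0$ such that
\[
f(\ox+h)\ge f(\ox)\quad\text{for all }h\in E\cap\mathbb B_\delta(0).
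\]

{\bf(ii)} An $m$-minimizer of $e_\lm\ph$ is {\em spurious} if it is not an $m$-minimizer of $\ph$.

{\bf(iii)} The {\em testing dimension} $\mu(X)$ is the least $m$ such that no Moreau envelope of a proper l.s.c.\ function on $X$ has a spurious $m$-minimizer. If there is no such $m$, then $\mu(X):=\infty$.
\end{Definition}

We consider only the passage from $e_\lm\ph$ to $\ph$, since the opposite one fails already in the Euclidean plane. Indeed, let $\ph(s,t):=-s^2$ if $t=s^2$, and $\ph(s,t):=0$ otherwise. The origin is a $1$-minimizer of $\ph$, while $e_\lm\ph(s,0)\le-s^2+s^4/(2\lm)<0=e_\lm\ph(0,0)$ for $\lm<1/2$ and small $s\ne0$.

\medskip
Fix a free ultrafilter $\mathcal U$ on $\N$. The symbol $\ulim$ denotes the limit in $n$ along $\mathcal U$, and ``almost all $n$'' means all $n$ in some member of $\mathcal U$. The norm of $X$ is {\em uniformly G\^ateaux smooth} (see \cite{DGZ}) if for every $h\in X$ we have
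\[
\omega_h(t):=\sup_{0<s\le t}\ \sup_{x\in S_X}\frac{\|x+sh\|+\|x-sh\|-2}{s}\to0\quad\text{as }t\downarrow0.
\]
This holds in Hilbert spaces and in $L_p$ for $1<p<\infty$. We need the following routine consequence.

\begin{Lemma}\label{lem:UG}
Let the norm of $X$ be uniformly G\^ateaux smooth, let $Z$ be a closed subspace, and put $\rho:=d(\cdot;Z)$. Then:

{\bf(i)} If $\{x_n\}$ is bounded and $\ulim\rho(x_n)>0$, then $h\mapsto\ulim\rho(x_n-h)$ is G\^ateaux differentiable at the origin.

{\bf(ii)} The function $\rho$ is G\^ateaux differentiable on $X\setminus Z$, and $\rho'(\cdot;h)$ is continuous there for each $h\in X$.
\end{Lemma}
\begin{proof}
By homogeneity, $\|y+th\|+\|y-th\|\le2\|y\|+t\omega_h(t/c)$ when $\|y\|\ge c>0$. Taking $y=x-z$ and minimizing over $z\in Z$ gives
\[
\rho(x+th)+\rho(x-th)\le2\rho(x)+t\omega_h(t/c)\quad\text{whenever }\rho(x)\ge c.
\]
This estimate passes to the limit along $\mathcal U$. Hence the directional derivative at $0$ of the convex Lipschitz function in (i) is odd as well as sublinear, and so it is linear. Constant sequences give the differentiability in (ii). Finally, $\rho'(\cdot;h)$ is upper semicontinuous as an infimum of difference quotients, and it equals $-\rho'(\cdot;-h)$ on $X\setminus Z$. Thus it is continuous there.
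\end{proof}

\section{Relationships for Minimizers along Subspaces}\label{sec:rel}

This section shows that spurious minimizers come from unit vectors that become orthogonal to all subspaces of a given dimension at a common rate.

\begin{Definition}
A sequence $\{w_n\}\subset S_X$ is {\em $m$-evasive} if there are numbers $b_n\in(0,1)$ with $b_n\to1$ such that every subspace $E$ with $\dim E\le m$ admits $n_E\in\N$ for which
\begin{equation}\label{evasive}
d(w_n;E)\ge b_n\quad\text{whenever }n\ge n_E.
\end{equation}
\end{Definition}

It is essential here that the numbers $b_n$ do not depend on $E$.

\begin{Proposition}\label{prop:reduction}
For any Banach space $X$ and $m\in\N$, the following assertions are equivalent:

{\bf(i)} No Moreau envelope on $X$ has a spurious $m$-minimizer.

{\bf(ii)} $P_\lm\ph(\ox)=\{\ox\}$ whenever $\ph$ is proper and l.s.c., $\lm>0$, and $\ox$ is an $m$-minimizer of $e_\lm\ph$.

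{\bf(iii)} For every nonempty closed set $C\subset X$, all $m$-minimizers of $d(\cdot;C)$ belong to $C$.

{\bf(iv)} $X$ contains no $m$-evasive sequence.

\noindent If they fail, then there is a Lipschitz function $\ph\colon X\to\R$ with a strict global maximum at the origin such that the origin is an $m$-minimizer of $e_\lm\ph$ for every $\lm>0$.
\end{Proposition}
\begin{proof}
Assertion (ii) yields (i), since $\ph\ge e_\lm\ph$ with equality at $\ox$. It also yields (iii) when applied to the indicator function of $C$, whose envelope is $d^2(\cdot;C)/(2\lm)$.

To prove (iv)$\Longrightarrow$(ii), let $\ox=0$ be an $m$-minimizer of $e_\lm\ph$. Take any minimizing sequence $\{y_n\}$ for $e_\lm\ph(0)$. After dropping finitely many terms, we have
\[
\ph(y_n)+\frac1{2\lm}\|y_n\|^2\le e_\lm\ph(0)+\ve_n\quad\text{with }\ve_n\in(0,1),\ \ve_n\to0.
\]
We claim that $y_n\to0$. Otherwise we may assume that $r_n:=\|y_n\|\ge r>0$, and we put $w_n:=y_n/r_n$. Given $E$ with $\dim E\le m$, choose $\delta>0$ such that $e_\lm\ph(h)\ge e_\lm\ph(0)$ on $E\cap\mathbb B_\delta(0)$. For these $h$ we get $\|y_n-h\|^2\ge r_n^2-2\lm\ve_n$, and hence
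\[
\|y_n-h\|\ge r_n-2\lm\ve_n/r.
\]
Let $z_n\in E$ be nearest to $w_n$, so that $\|z_n\|\le2$, and let $s:=\min\{r,\delta/2\}$. Then $sz_n\in E\cap\mathbb B_\delta(0)$ and $\|y_n-sz_n\|\le r_n-s+s\,d(w_n;E)$. Comparing the two estimates gives
\begin{equation}\label{rate}
1-d(w_n;E)\le\frac{2\lm\ve_n}{rs}.
\end{equation}
Thus \eqref{evasive} holds with $b_n:=1-\sqrt{\ve_n}$, contrary to (iv). The claim and lower semicontinuity show that $0\in P_\lm\ph(0)$. Applied to constant sequences, the claim excludes other proximal points.

Suppose now that $\{w_n\}$ is $m$-evasive. Let $C$ be the closure of $\{w_n/b_n\mid n\in\N\}$, so that $d(0;C)=1$. If $\dim E\le m$ and $h\in E$, then $\|w_n/b_n-h\|\ge1$ for $n\ge n_E$ by \eqref{evasive}. For small $h$, the same holds for the finitely many remaining $n$. Hence (iii) fails.

It remains to construct the function in the last statement, which also disproves (i). Put $b_0:=1/2$ and define
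\[
\psi_0(y):=b_0\|y\|,\qquad\psi_n(y):=b_n\|y\|-2d(y;\R w_n)\quad(n\in\N),\qquad\ph:=-\sup_{n\ge0}\psi_n.
\]
Then $\ph$ is $3$-Lipschitz, $\ph(0)=0$, and $\ph\le-\frac12\|\cdot\|$. Testing with $y=\lm w_n$ and letting $n\to\infty$ gives $e_\lm\ph(0)\le-\lm/2$. Fix $E$ with $\dim E\le m$ and $h\in E$. For $n\ge n_E$, $y\in X$, and $t\in\R$, we have
\[
\|y-h\|\ge d(y;E)\ge b_n|t|-\|y-tw_n\|\ge b_n\|y\|-2\|y-tw_n\|.
\]
Therefore $\psi_n(y)\le\|y-h\|$, and so $\frac1{2\lm}\|y-h\|^2-\psi_n(y)\ge-\lm/2$. For $0\le n<n_E$, the bound $\psi_n(y)\le b_n\|y-h\|+\|h\|$ gives
\[
\frac1{2\lm}\|y-h\|^2-\psi_n(y)\ge-\frac{\lm b_n^2}2-\|h\|,
\]
which is at least $-\lm/2$ for small $h$. Thus $e_\lm\ph(h)\ge-\lm/2\ge e_\lm\ph(0)$ for all small $h\in E$.
\end{proof}

An $(m+1)$-evasive sequence is $m$-evasive. Hence the assertions of Proposition~\ref{prop:reduction} hold exactly when $m\ge\mu(X)$.

\begin{Remark}
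If $\delta$ could be chosen independently of $E$, then \eqref{rate} with $E=\R w_n$ would give an immediate contradiction. So a spurious $m$-minimizer is never an ordinary local minimizer of the envelope. The whole difficulty lies in the dependence of $\delta$ on the subspace.
\end{Remark}

\section{Characterization via Critical Cones}\label{sec:main}

We now describe $\mu(X)$ by a first-order construction that involves neither finite-dimensional subspaces nor rates of convergence.

\begin{Definition}\label{def:depth}
Given $\{w_n\}\subset S_X$, put $N_0:=\{0\}$. Once the cone $N_j$ is defined, let
\[
\tau_j(x):=\ulim d(w_n-x;N_j),\quad x\in X.
\]
If $\tau_j(0)<1$, the construction stops and $j$ is the {\em depth} of $\{w_n\}$. If $\tau_j(0)=1$, the next {\em critical cone} is
\[
N_{j+1}:=\{h\in X\mid\tau_j'(0;h)\le0\}.
\]
The depth is $\infty$ if the construction never stops.
\end{Definition}

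By induction, each $N_j$ is a closed convex cone and each $\tau_j$ is convex and $1$-Lipschitz. The function $\tau_0$ is a type in the sense of Krivine and Maurey \cite{KM}. The iteration is similar in spirit to facial reduction \cite{BW} and to lexicographic derivatives and tangents \cite{Nesterov,RT}.

\begin{Lemma}\label{lem:span}
If $j$ is smaller than the depth of $\{w_n\}$, then $N_{j+1}$ contains the closed linear span of $N_j$.
\end{Lemma}
\begin{proof}
For $h\in N_j$ and $t>0$, the inclusion $N_j+th\subset N_j$ gives $\tau_j(-th)\le\tau_j(0)$. Thus $-N_j\subset N_{j+1}$. The inclusion $N_j\subset N_{j+1}$ is trivial for $j=0$. If $N_{j-1}\subset N_j$, then $\tau_j\le\tau_{j-1}$ with equality at the origin, so $\tau_j'(0;\cdot)\le\tau_{j-1}'(0;\cdot)$ and $N_j\subset N_{j+1}$. The conclusion follows since $N_{j+1}$ is a closed convex cone.
\end{proof}

Here is our main result.

\begin{Theorem}[\bf testing dimension via critical cones]\label{thm:main}
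Let $X$ be a Banach space, and let $m\in\N$. Consider the two assertions:

{\bf(i)} Every sequence in $S_X$ has depth at most $m$.

{\bf(ii)} No Moreau envelope on $X$ has a spurious $m$-minimizer.

\noindent Then {\rm(i)} implies {\rm(ii)}, and the converse holds if $X$ is separable. In the separable case, $\mu(X)$ is therefore the supremum of the depths of all sequences in $S_X$.
\end{Theorem}
\begin{proof}
We begin with (i)$\Longrightarrow$(ii). By Proposition~\ref{prop:reduction}, it suffices to show that a sequence $\{w_n\}$ of depth $k\le m$ is not $m$-evasive. Suppose that \eqref{evasive} holds. Then the complete metric space $N_1\times\cdots\times N_k$ is the union over $l\in\N$ of its closed subsets
\[
F_l:=\Big\{(v_1,\ldots,v_k)\ \Big|\ \Big\|w_n-\sum_{i=1}^kt_iv_i\Big\|\ge b_n\ \text{ for all }n\ge l,\ t\in\R^k\Big\}.
\]
By Baire's theorem, some $F_l$ contains a product $\prod_{i=1}^k(N_i\cap\mathbb B_r(u_i))$ with $u_i\in N_i$ and $r>0$. For the cones $Q_i:=\cone(N_i\cap\mathbb B_r(u_i))$, this gives
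\begin{equation}\label{baire}
d(w_n;Q_1+\cdots+Q_k)\ge b_n\quad\text{for all }n\ge l.
\end{equation}
We claim that for $j=k,k-1,\ldots,0$ there are bounded sequences $z_n\in N_j$ and $y_n\in Q_{j+1}+\cdots+Q_k$ such that
\begin{equation}\label{descent}
\ulim\|w_n-z_n-y_n\|<1.
\end{equation}
For $j=k$, this holds with $y_n=0$ because $\tau_k(0)<1$. Assume that it holds for some $j\ge1$, and write the limit in \eqref{descent} as $1-\eta$. Choose $\alpha>0$ with $\alpha\|z_n\|\le r$ for all $n$. Since $u_j\in N_j$ and $\tau_{j-1}(0)=1$, there is $t\in(0,1/\alpha)$ with $\tau_{j-1}(tu_j)<1+t\alpha\eta$. Hence a bounded sequence $z_n'\in N_{j-1}$ satisfies
\[
\ulim\|w_n-tu_j-z_n'\|<1+t\alpha\eta.
\]
On the other hand, convexity of the norm gives
\[
\ulim\|w_n-t\alpha(z_n+y_n)\|\le1-t\alpha\eta.
\]
Averaging the two vectors, we arrive at
\[
\ulim\Big\|w_n-\frac12z_n'-\frac t2(u_j+\alpha z_n)-\frac{t\alpha}2y_n\Big\|<1.
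\]
As $u_j+\alpha z_n\in Q_j$, this proves the claim for $j-1$. The case $j=0$ contradicts \eqref{baire}.

\smallskip
For the converse, let $X$ be separable and let $\{w_n\}$ have depth greater than $m$. We shall extract an $m$-evasive subsequence, which disproves (ii) by Proposition~\ref{prop:reduction}. Call a cone $S$ {\em remote} if $\ulim d(w_n;S)=1$. In particular, $N_m$ is remote.

\smallskip
{\bf Step 1:} {\em If $1\le j\le m$ and $u\notin N_j$, then $N_{j-1}+\cone B$ is remote for some open ball $B$ centered at $u$.}
Put $c:=\tau_{j-1}'(0;u)>0$ and $B:=B_{c/2}(u)$. The functions $f_n(x):=d(w_n-x;N_{j-1})$ are convex and $1$-Lipschitz, with $f_n(0)\le1$. Fix $t>0$. Since $\tau_{j-1}(tu)\ge1+ct$, we have $f_n(tu)\ge1+ct/2$ for almost all $n$. For these $n$ and all $v\in B$, it follows that $f_n(tv)\ge1$. Convexity then gives $f_n(sv)\ge1$ for $s\ge t$, while the Lipschitz property gives $f_n(sv)\ge1-t\|v\|$ for $0\le s\le t$. Consequently,
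\[
\ulim d(w_n;N_{j-1}+\cone B)\ge1-t(\|u\|+c),
\]
and it remains to let $t\downarrow0$.

\smallskip
By separability, each set $X\setminus N_j$, $1\le j\le m$, is covered by countably many balls from Step~1. List the corresponding remote cones, together with $N_m$, as $S_1,S_2,\ldots$, allowing repetitions.

\smallskip
{\bf Step 2:} {\em Every subspace $E$ with $\dim E\le m$ is covered by finitely many of the cones $S_i$.}
Otherwise there are vectors $h_k\in E\setminus(S_1\cup\cdots\cup S_k)$, necessarily nonzero. Along a subsequence, we can write
\begin{equation}\label{flag}
h_k=\sum_{i=1}^\nu t_{k,i}u_i\quad\text{with }\nu\le m,\quad t_{k,i}>0,\quad t_{k,i+1}/t_{k,i}\to0\ \text{ for }i<\nu.
\end{equation}
To see this, give $E$ an inner product and pass to a subsequence on which the normalized vectors $h_k$ converge to some $u_1$. Let $t_{k,1}u_1$ be the orthogonal projection of $h_k$ onto $\R u_1$. Then $t_{k,1}>0$ for large $k$, and the remainder is $o(t_{k,1})$. If the remainder vanishes infinitely often, stop. Otherwise repeat the argument for the remainders, which lie in a space of smaller dimension.

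If $u_i\in N_i$ for all $i\le\nu$, then $h_k\in N_m$ by Lemma~\ref{lem:span}. If not, let $j$ be the first index with $u_j\notin N_j$, and let $B$ be a ball containing $u_j$ from the chosen cover of $X\setminus N_j$. For large $k$, \eqref{flag} gives
\[
h_k=\sum_{i<j}t_{k,i}u_i+t_{k,j}\big(u_j+o(1)\big)\in N_{j-1}+\cone B.
\]
In both cases one of the cones $S_i$ contains infinitely many $h_k$, which contradicts their choice.

\smallskip
Finally, choose $n_1<n_2<\cdots$ such that $d(w_{n_k};S_i)\ge k/(k+1)$ for all $i\le k$. By Step~2, the subsequence $\{w_{n_k}\}$ is $m$-evasive with $b_k:=k/(k+1)$.
\end{proof}

\section{Calculations in Classical Spaces}\label{sec:classical}

We first apply Theorem~\ref{thm:main} to spaces where lines suffice and to spaces where no dimension does.

\begin{Corollary}\label{cor:UG}
If $X$ is finite-dimensional, or if its norm is uniformly G\^ateaux smooth, then $\mu(X)=1$.
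\end{Corollary}
\begin{proof}
Let $\{w_n\}\subset S_X$. If $\tau_0'(0;h)<0$ for some $h$, then $th\in N_1$ and $\tau_1(0)\le\tau_0(th)<1$ for small $t>0$, so the depth is $1$. In finite dimensions this applies to $h:=\ulim w_n$. In the smooth case, $\tau_0'(0;\cdot)$ is linear by Lemma~\ref{lem:UG}. If it takes no negative value, then $N_1=X$ and the depth is again $1$.
\end{proof}

\begin{Remark}\label{rem:gateaux}
Corollary~\ref{cor:UG} cannot be obtained by differentiating the envelope. Consider the set $C$ from the Introduction, now in $\ell_2$. This is a familiar kind of example in the study of distance functions. We have
\[
d^2(x;C)=\|x\|^2+\inf_n\big\{(1+1/n)^2-2(1+1/n)x_n\big\},
\]
so $d(\cdot;C)$ has zero G\^ateaux derivative at $0\notin C$. Nevertheless, the corollary provides a line on which the origin is not a local minimizer.
\end{Remark}

\begin{Example}\label{ex:infinite}
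If $\tau_0'(0;h)>0$ for all $h\ne0$, then all the cones $N_j$ equal $\{0\}$ and the depth is infinite. This gives $\mu(X)=\infty$ in the following cases.

{\bf(i)} The unit basis vectors of $\ell_1$ and the functions $n\chi_{[0,1/n]}$ in $L_1[0,1]$ satisfy $\tau_0(x)=1+\|x\|$. They are $L$-orthogonal sequences in the terminology of \cite{AMR}.

{\bf(ii)} Equip $H_0^1(0,1)$ with the norm $\|u\|_2+\|u'\|_2$, which is $C^\infty$ away from the origin. After normalization, the functions $\sin(\pi nt)$ give
\[
\tau_0(u)=\|u\|_2+(1+\|u'\|_2^2)^{1/2}\ge1+\|u\|_2.
\]
In contrast, the Hilbert norm $(\|u\|_2^2+\|u'\|_2^2)^{1/2}$ has testing dimension $1$. In particular, Fr\'echet smoothness cannot replace uniform G\^ateaux smoothness in Corollary~\ref{cor:UG}.
\end{Example}

In \cite{KKMP}, attainment is secured by the reflexivity of $X$ and the weak sequential lower semicontinuity of $\ph$. Example~\ref{ex:infinite} shows that neither assumption alone excludes spurious $m$-minimizers. Indeed, $H_0^1(0,1)$ is reflexive, and every l.s.c.\ function on $\ell_1$ is weakly sequentially l.s.c.\ by Schur's theorem.

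\medskip
We turn to the intermediate values. For a locally compact Hausdorff space $L\ne\emptyset$, let $C_0(L)$ be the space of continuous functions vanishing at infinity, with the supremum norm. Write $F'$ for the set of nonisolated points of a closed set $F\subset L$, and put $L^{(0)}:=L$ and $L^{(k+1)}:=(L^{(k)})'$. No separability is assumed in the next result.

\begin{Theorem}[\bf spaces of continuous functions]\label{thm:CK}
If $L^{(k)}\ne\emptyset=L^{(k+1)}$ for an integer $k\ge0$, then
\[
\mu\big(C_0(L)\big)=\begin{cases}2k+1&\text{if }L^{(k)}\text{ is finite},\\ 2k+2&\text{if }L^{(k)}\text{ is infinite}.\end{cases}
\]
If there is no such $k$, then $\mu(C_0(L))=\infty$. In particular, $\mu(c_0)=2$, $\mu(c)=3$, $\mu(C[0,\omega^k])=2k+1$, and $\mu(C[0,1])=\mu(\ell_\infty)=\infty$.
\end{Theorem}
\begin{proof}
{\em Upper estimates.} For a closed set $F\subset L$, let $Z(F)$ be the subspace of functions vanishing on $F$. Truncation shows that $d(x;Z(F))=\sup_F|x|$. Take a sequence $\{w_n\}$ of unit vectors with depth $D$, and suppose that
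\begin{equation}\label{ideal}
j<D\quad\text{and}\quad Z(F)\subset N_j.
\end{equation}
For each $\xi\in F\setminus F'$, choose $\sigma_\xi\in\{-1,1\}$ with $\sigma_\xi w_n(\xi)\ge0$ for almost all $n$. Choose also $f_\xi\in C_0(L)$ that equals $\sigma_\xi$ at $\xi$ and vanishes on $F\setminus\{\xi\}$. Then
\[
\tau_j(tf_\xi)\le\ulim\sup_F|w_n-tf_\xi|\le1\quad\text{for }t\in[0,1].
\]
Thus $N_{j+1}$ contains all the functions $f_\xi$, as well as $Z(F)$. We draw two conclusions from \eqref{ideal}.

First, if $F$ is finite, then $D=j+1$. Indeed, put $h:=\sum_{\xi\in F}|\ulim w_n(\xi)|f_\xi$. Then $h+Z(F)\subset N_{j+1}$, and so $\tau_{j+1}(0)\le\ulim\max_F|w_n-h|=0$.

Second, if $j+1<D$, then $Z(F')\subset N_{j+2}$. Indeed, let $h\in Z(F')$ and $\ve>0$. The set $\{\xi\in F\mid|h(\xi)|\ge\ve\}$ is compact and consists of isolated points of $F$, so it is finite. Subtracting from $h$ a linear combination of the corresponding $f_\xi$ leaves a function within distance $\ve$ of $Z(F)$. Hence $h$ lies in the closed span of $N_{j+1}$, and Lemma~\ref{lem:span} applies.

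Starting from $Z(L)=N_0$, the second conclusion gives $Z(L^{(i)})\subset N_{2i}$ whenever $2i\le D$. If $L^{(k+1)}=\emptyset$ and $D\ge2k+2$, then $N_{2k+2}=C_0(L)$, and so $D=2k+2$. If $L^{(k)}$ is finite and $D>2k$, the first conclusion gives $D=2k+1$. Both upper estimates now follow from Theorem~\ref{thm:main}.

\smallskip
{\em Lower estimates.} By Proposition~\ref{prop:reduction}, it suffices to find an $m$-evasive sequence in each of the cases
\[
\text{(a) }\ k\ge1,\ L^{(k)}\ne\emptyset,\ m=2k;\qquad\text{(b) }\ k\ge0,\ L^{(k)}\text{ is infinite},\ m=2k+1.
\]
We use the following observation. If an open set $W$ meets a set $F$ in infinitely many points, then $W$ contains a sequence of pairwise disjoint open sets, each meeting $F$. Indeed, two points of $W\cap F$ have open neighborhoods in $W$ with disjoint closures. Keep one whose closure omits infinitely many points of $W\cap F$, remove this closure from $W$, and repeat.

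Let $\mathcal A$ consist of the nonempty sets $A\subset\{0,1,2,\ldots\}$ with $|A|\le k+1$, where in case (a) we also require $0\in A$. We construct open sets $U_A$ meeting $L^{(k+1-|A|)}$, starting with pairwise disjoint ones for the singletons in $\mathcal A$. Given $U_A$, pick $\xi_A\in U_A\cap L^{(k+1-|A|)}$. Pick also a continuous function $g_A\colon L\to[0,1]$, compactly supported in $U_A$, that equals $1$ on an open neighborhood $V_A$ of $\xi_A$. If $|A|\le k$, then $V_A\setminus\{\xi_A\}$ meets $L^{(k-|A|)}$ in infinitely many points. The observation then provides pairwise disjoint sets $U_{A\cup\{n\}}\subset V_A\setminus\{\xi_A\}$ for $n>\max A$.

By construction, $g_B(\xi_A)=1$ if $B$ is an initial segment of $A$, and $g_B(\xi_A)=0$ otherwise. Define the finite sums
\[
w_n:=\sum_{i\le n,\ \{i\}\in\mathcal A}g_{\{i\}}-2\sum_{B\in\mathcal A,\ \max B=n}g_B,\qquad n\in\N.
\]
Within each sum the supports are disjoint. At a point where $g_B>0$ and $\max B=n$, we have $w_n=-g_B$ if $B=\{n\}$, and $w_n=1-2g_B$ otherwise. Hence $|w_n|\le1$. Moreover,
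\begin{equation}\label{signs}
w_n(\xi_A)=-1\ \text{ if }n\in A,\qquad w_n(\xi_A)=1\ \text{ if }n\notin A\text{ and }n>\min A.
\end{equation}
Taking $A=\{0\}$ shows that $\|w_n\|=1$.

We claim that if $\dim E\le m$, then $d(w_n;E)<1$ for at most $m$ indices $n$. This makes $\{w_n\}$ $m$-evasive. Suppose instead that $\|w_n-h_n\|<1$ with $h_n\in E$ for $m+1$ indices. As in the proof of Radon's theorem, take a nontrivial relation $\sum c_nh_n=0$ and put $I:=\{n\mid c_n>0\}$, $J:=\{n\mid c_n<0\}$. We may assume that $|J|\le|I|$. If $|J|\le k$, let $A:=\{0\}\cup J$. Otherwise we are in case (b) with $|I|=|J|=k+1$. We then change the signs, if needed, so that $\min(I\cup J)\in J$, and let $A:=J$. In either situation $A\in\mathcal A$, and \eqref{signs} shows that $w_n(\xi_A)$ is the sign of $c_n$ for all $n\in I\cup J$. Since $\|w_n-h_n\|<1$, the number $h_n(\xi_A)$ has the same sign. Thus $\sum c_nh_n(\xi_A)>0$, a contradiction.
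\end{proof}

\section{Behavior under Renormings}\label{sec:renorm}

It is observed in \cite[Remark~3.4]{KKMP} that Moreau envelopes are sensitive to the choice of the norm. We show here that the testing dimension can be prescribed freely by a small perturbation of the norm. The following lemma adapts to several quotients at once the antipodal argument of Krein, Krasnosel'skii and Milman; cf.\ \cite[Chapter~IV, \S2]{Kato}.

\begin{Lemma}\label{lem:borsuk}
Let $X$ have a uniformly G\^ateaux smooth norm $|\cdot|$, and let $\{0\}=Z_0\subset Z_1\subset\cdots\subset Z_m=X$ be closed subspaces with all $Z_j/Z_{j-1}$ infinite-dimensional. Denote by $d_j$ the distance to $Z_j$. For any $a>1$, points $x_1,\ldots,x_n\in X$, and finite set $G\subset X^*$, there is $v\in X$ annihilated by $G$ such that
\[
d_j(v-x_i)\ge d_j(v)=a^{-j}\quad\text{for }0\le j<m,\ 1\le i\le n.
\]
\end{Lemma}
\begin{proof}
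Let $k:=mn+|G|$, and let $\mathbb S$ be the Euclidean unit sphere of $\R^{k+1}$. For $j=m,\ldots,0$, we construct odd continuous mappings $\Phi_j\colon\mathbb S\to X$ with $d_i(\Phi_j(s))=a^{-i}$ whenever $j\le i<m$. Put $\Phi_m:=0$.

Given $\Phi_j$ with $j\ge1$, we have $d_j(\Phi_j(s))<a^{1-j}$. A partition of unity yields a continuous mapping $\zeta\colon\mathbb S\to Z_j$ with $|\Phi_j(s)-\zeta(s)|<a^{1-j}$. Replacing $\zeta(s)$ by $\frac12(\zeta(s)-\zeta(-s))$ preserves this inequality and makes $\zeta$ odd. Choose a linear mapping $\Lambda\colon\R^{k+1}\to Z_j$ with $\Lambda s\notin Z_{j-1}$ for $s\ne0$. The convex function
\[
t\mapsto d_{j-1}\big(\Phi_j(s)-\zeta(s)+t\Lambda s\big),\quad t\ge0,
\]
starts below $a^{1-j}$ and tends to infinity. It therefore equals $a^{1-j}$ at a unique $t(s)>0$, being strictly smaller before this point and strictly larger after it. Hence $t(\cdot)$ is continuous and even. The mapping $\Phi_{j-1}(s):=\Phi_j(s)-\zeta(s)+t(s)\Lambda s$ has the required properties, since $\Phi_{j-1}-\Phi_j$ takes values in $Z_j$.

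By Lemma~\ref{lem:UG}(ii), the $k$ functions $s\mapsto d_j'(\Phi_0(s);x_i)$ and $s\mapsto\langle g,\Phi_0(s)\rangle$, where $j<m$, $i\le n$, and $g\in G$, are continuous and odd. The Borsuk--Ulam theorem gives a common zero $s$. By the convexity of $d_j$, the vector $v:=\Phi_0(s)$ is as claimed.
\end{proof}

\begin{Theorem}[\bf prescribing the testing dimension]\label{thm:renorm}
Let $(X,|\cdot|_0)$ be an infinite-dimensional separable Banach space, let $m\in\N\cup\{\infty\}$, and let $\gamma>1$. Then there is a norm $\|\cdot\|$ on $X$ with $\gamma^{-1}|\cdot|_0\le\|\cdot\|\le\gamma|\cdot|_0$ and $\mu(X,\|\cdot\|)=m$.
\end{Theorem}
\begin{proof}
Fix $\ve>0$. We first smooth the norm in a standard way; cf.\ \cite[Chapter~II]{DGZ}. Take a linear operator $T\colon\ell_2\to X$ with dense range and norm at most $\ve$, and put
\[
|x|:=\inf_{u\in\ell_2}\big(|x-Tu|_0^2+\|u\|_2^2\big)^{1/2}.
\]
This norm satisfies $|x|\le|x|_0\le(1+\ve)|x|$. The parallelogram law in $\ell_2$ gives $|x+Tu|^2+|x-Tu|^2\le2|x|^2+2\|u\|_2^2$. Hence $|x+tTu|+|x-tTu|\le2+t^2\|u\|_2^2$ when $|x|=1$. As $T$ has dense range, $|\cdot|$ is uniformly G\^ateaux smooth.

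Let $m$ be finite. Choose subspaces $Z_j$ as in Lemma~\ref{lem:borsuk}, for instance by splitting a basic sequence into $m$ infinite parts, and let $d_j$ be the $|\cdot|$-distance to $Z_j$. For $1\le j\le m$, separability provides functionals $g_{j,i}$, $i\in\N$, in the dual unit ball of $|\cdot|$ whose common kernel is $Z_j$. With $a:=1+2\ve$, define
\[
q_j(x):=\sum_{i=1}^\infty2^{-i}|\langle g_{j,i},x\rangle|,\qquad p_j:=a^{j-1}(d_{j-1}+\ve q_j),\qquad\|x\|:=\max_{1\le j\le m}p_j(x).
\]
The seminorms $q_j$ and $p_j$ have kernels $Z_j$ and $Z_{j-1}$, respectively. Since $q_j\le d_j\le d_{j-1}$, we have
\begin{equation}\label{pj}
a^{j-1}d_{j-1}\le p_j\le(1+\ve)a^{j-1}d_{j-1}.
\end{equation}
In particular $|x|\le\|x\|\le a^m|x|$, which gives the required closeness for small $\ve$. It also follows from \eqref{pj} and $d_m=0$ that
\begin{equation}\label{drop}
\inf_{z\in Z_j}\max_{i\le j}p_i(x-z)\le(1+\ve)a^{j-1}d_j(x)\le\frac{1+\ve}{a}\|x\|,\qquad1\le j\le m.
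\end{equation}
From now on, unit vectors and depths refer to $\|\cdot\|$. By Theorem~\ref{thm:main}, we must show that the largest depth is $m$.

\smallskip
{\em Some sequence has depth at least $m$.} Let $\{x_i\}$ be dense in $X$. Obtain $v_n$ from Lemma~\ref{lem:borsuk} applied to $x_1,\ldots,x_n$ and $G=\{g_{j,i}\mid j\le m,\ i\le n\}$. Then $|v_n|=1$ and $q_j(v_n)\le2^{-n}$, so $\|v_n\|\to1$. By density, $\ulim d_{j-1}(v_n-x)\ge a^{1-j}$ for every $x$. The vectors $w_n:=v_n/\|v_n\|$ thus satisfy
\begin{equation}\label{kink}
\ulim p_j(w_n-x)\ge1+\ve q_j(x)\quad\text{for all }x\in X,\ 1\le j\le m.
\end{equation}
If $N_{j-1}\subset Z_{j-1}$, then $p_j$ vanishes on $N_{j-1}$, and \eqref{kink} gives $\tau_{j-1}\ge1+\ve q_j$. Hence $N_j$ is defined and is contained in $Z_j$. By induction, the depth is at least $m$.

\smallskip
{\em No sequence has depth greater than $m$.} Suppose that a sequence $\{w_n\}$ of unit vectors does. We show that for $j=0,\ldots,m$ there is a bounded sequence $z_n\in N_j\cap Z_j$ with
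\begin{equation}\label{inactive}
\ulim p_i(w_n-z_n)<1\quad\text{for }1\le i\le j.
\end{equation}
For $j=m$ this gives $\tau_m(0)<1$, a contradiction. For $j=0$ take $z_n=0$. Let $z_n$ be given for $j-1$, and put $\pi(h):=\ulim p_j(w_n-h)$ for $h\in Z_j$. For such $h$ we have
\[
p_j(w_n-z_n-h)=p_j(w_n-h)\quad\text{and}\quad p_i(w_n-z_n-h)=p_i(w_n)\le1\ \text{ for }i>j.
\]
If $h$ is small, then also $\ulim p_i(w_n-z_n-h)<1$ for $i<j$. Therefore
\begin{equation}\label{compare}
\tau_{j-1}(h)\le\max\{1,\pi(h)\}\quad\text{for all small }h\in Z_j.
\end{equation}
If $\pi(0)<1$, the same vectors $z_n$ satisfy \eqref{inactive}. Otherwise $\pi(0)=1$, and $\ulim d_{j-1}(w_n)>0$ by \eqref{pj}. Since $q_j(w_n-h)=q_j(w_n)$ for $h\in Z_j$, Lemma~\ref{lem:UG}(i) shows that $\pi'(0;\cdot)$ is linear on $Z_j$. By \eqref{compare}, every $h\in Z_j$ with $\pi'(0;h)\le0$ belongs to $N_j$. If $\pi'(0;h)<0$ for some $h\in Z_j$, then the vectors $z_n+th$ satisfy \eqref{inactive} for small $t>0$. If not, then $Z_j\subset N_j$, and \eqref{drop} provides the required vectors. They are bounded because $p_1\ge|\cdot|$. This completes the proof for finite $m$.

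\smallskip
For $m=\infty$, use the chain $\{0\}=Z_0\subset Z_1=X$, but build $q_1$ from functionals whose common kernel is $\{0\}$. For the norm $\|x\|:=|x|+\ve q_1(x)$, the proof of \eqref{kink} gives a sequence with $\tau_0\ge1+\ve q_1$. Its depth is infinite, as in Example~\ref{ex:infinite}.
\end{proof}

\section{Open Questions}\label{sec:open}

We have determined how many dimensions are needed to exclude spurious minimizers of Moreau envelopes in separable Banach spaces and in all spaces $C_0(L)$. The following problems are not settled by our arguments.

\medskip
$\bullet$ Does the equivalence in Theorem~\ref{thm:main} hold without separability? Our proof needs this assumption to select countably many remote cones.

\medskip
$\bullet$ Which nonseparable spaces admit an equivalent norm of finite testing dimension? In particular, does $\ell_\infty$?

\medskip
$\bullet$ In a space with $\mu(X)>m$, can a descent method for $e_\lm\ph$ that uses local searches in $m$-dimensional subspaces converge to a spurious minimizer from an open set of starting points?

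\end{document}
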